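# Exact stability margins for homogeneous time delay systems with one oscillating coefficient at the critical order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous time delay system of degree $\mu>1$ with an asymptotically stable delay free part withstands oscillating perturbations with bounded integral if their order exceeds $(\mu+1)/2$. We study the order $(\mu+1)/2$ itself, for a smooth homogeneous perturbation whose scalar coefficient is bounded by $\hat b$ and has a primitive bounded by $l$. The usual polynomial estimate of the solutions holds uniformly in the coefficient if and only if a delay free system with one uncertain gain is uniformly asymptotically stable. The modulus of this gain is at most $(2-\sqrt2)\hat bl$. It reaches this value exactly when the normalised delay $H=\hat bh/l$ is an odd multiple of $\sqrt2$. Each end of the gain interval is found in closed form up to its first resonance, near each of its resonances, and for $H\ge200$. This gives the exact delay-independent margin in every dimension, and the exact delay margin of scalar equations with odd averaged terms.

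## I. Introduction

A strongly nonlinear system can tolerate perturbations of lower order than its own, provided that they oscillate. Aleksandrov [1] showed this for delay free homogeneous systems. The result was extended in [2], [3] to

$$\dot x(t)=f(x(t),x(t-h))+B(t)Q(x(t),x(t-h)),\qquad x(t)\in\mathbb R^n. \tag{1}$$

Here $f$ and $Q$ are continuously differentiable, $f$ is homogeneous of degree $\mu>1$, and $B$ is continuous and bounded. The function $Q$ and its derivatives are of orders $\sigma$ and $\sigma-1$ at the origin.

**Theorem 1** ([2], [3]). *Suppose that $\dot x=f(x,x)$ is asymptotically stable, $\int_0^tB(s)ds$ is bounded, and $\sigma>(\mu+1)/2$. Then the trivial solution of (1) is asymptotically stable for every $h>0$.*

Portilla, Alexandrova and Mondié [4] constructed a Lyapunov–Krasovskii functional for this case and derived the estimate

$$\|x(t,\varphi)\|\le \hat c_1\|\varphi\|_h\bigl[1+\hat c_2\|\varphi\|_h^{\mu-1}t\bigr]^{-1/(\mu-1)},\qquad t\ge0,\quad \|\varphi\|_h<\Delta. \tag{2}$$

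Sufficient conditions for distributed delays were given later in [5], [6]. At $\sigma=(\mu+1)/2$, the derivative bound in [4, Lemma 1] requires $h\sup\|B\|^2$ to be small, so it gives nothing for large delays.

Our purpose is to find how far (2) extends at this critical order when $B$ is scalar. Theorem 1 fails there. It is replaced by a necessary and sufficient condition (Theorem 3), which involves the extreme mean values of $\dot u(t)u(t-h)$ over functions of bounded size and slope. Most of the work is the computation of these values (Theorem 2). They stay bounded as the delay grows, but they are not monotone in it, so robustness can be lost and recovered many times.

Several ingredients come from earlier work. The averaging step combines the correction term of [1], homogeneous rescaling as in [7], and second order limits as in [8]. The area bound $2-\sqrt2$ for arbitrary curves in a square is an instance of the anisotropic Cheeger problem [9], [10]. The slope $3-2\sqrt2$ for short delays is the continuous counterpart of a lemma on bipartitions of powers of paths [11, Lemma 2.2]. To our knowledge, the joint dependence on the delay and both bounds, and the resulting margins, are new.

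Section II fixes the notation. The worst perturbations are constructed in Section III, and the margins are derived in Section IV. An example and some remarks close the paper.

## II. Preliminaries

Initial functions are continuous on $[-h,0]$, with maximum norm $\|\varphi\|_h$, and $x_t$ denotes the state. We consider

$$\dot x(t)=f(x(t),x(t-h))+b(t)Q(x(t),x(t-h)),\qquad h>0. \tag{3}$$

The function $f$ is locally Lipschitz and positively homogeneous of degree $\mu>1$. The function $Q$ is positively homogeneous of degree $\sigma=(\mu+1)/2$ and of class $C^2$ outside the origin. The fields

$$F(z)=f(z,z),\qquad G(z)=\partial_2Q(z,z)\,Q(z,z)$$

are then locally Lipschitz and homogeneous of degree $\mu$. Here $\partial_i$ is the Jacobian with respect to the $i$-th argument.

For $\hat b,l>0$, let $\mathcal B(\hat b,l)$ consist of the continuous scalar functions on $[0,\infty)$ with

$$|b(t)|\le\hat b,\qquad \Bigl|\int_s^tb(\theta)d\theta\Bigr|\le2l\quad\text{for all }s,t\ge0 .$$

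The second condition says that some primitive of $b$ is bounded by $l$. We call (3) **robustly stable** if (2) holds for all $b\in\mathcal B(\hat b,l)$, with positive constants $\Delta,\hat c_1,\hat c_2$ independent of $b$.

Put $H=\hat bh/l$, and let $\mathcal U$ be the set of 1-Lipschitz functions $u:\mathbb R\to[-1,1]$. Define

$$M_\pm(H)=\lim_{T\to\infty}\frac1T\sup_{u\in\mathcal U}\Bigl(\pm\int_0^T\dot u(t)u(t-H)dt\Bigr). \tag{4}$$

The limits exist by subadditivity and are nonnegative. Replacing $u$ by $\operatorname{sgn}(u)\min\{|u|,t_+,(T-t)_+\}$ changes the integral by at most $2(H+2)$. We call this *cutting off*. Mollification and piecewise linear interpolation preserve $\mathcal U$ and change the integral arbitrarily little.

The following constants are used throughout, with $m$ a positive odd integer:

$$c=2-\sqrt2,\qquad R_m(H)=2+mH-\sqrt{(m^2+1)(H^2+2)},$$

$$R_+(H)=\max_{m\equiv3\ (\mathrm{mod}\,4)}R_m(H),\qquad R_-(H)=\max_{m\equiv1\ (\mathrm{mod}\,4)}R_m(H).$$

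Each $R_m$ is concave, and it attains its maximum $c$ only at $H=m\sqrt2$, because

$$c-R_m(H)=\frac{(H-m\sqrt2)^2}{\sqrt{(m^2+1)(H^2+2)}+mH+\sqrt2}. \tag{5}$$

For $m=2k+1$ and $\rho>0$, expanding the squares gives

$$\frac{(H-m\rho)^2}{(k+1)^2+k^2}\ge2(\rho^2-2)\iff 2-\rho\ge R_m(H), \tag{6}$$

and the cases of equality correspond. The fraction is the squared distance from $(\rho,\rho)$ to the line $(k+1)r+ks=H$.

For $r,s\in[0,2]$ put

$$\Phi(r,s)=\int_0^s\min\{r,2-\eta\}d\eta=rs-\tfrac12(r+s-2)_+^2 .$$

When $r+s\ge2$, this equals the polynomial $\Phi_0(r,s)=rs-\frac12(r+s-2)^2$, which satisfies

$$(2-\rho)(r+s)-\Phi_0(r,s)=\tfrac12\bigl[(r-\rho)^2+(s-\rho)^2\bigr]-(\rho^2-2). \tag{7}$$

Finally, the Cauchy–Schwarz inequality gives

$$rs\le(3-2\sqrt2)H(r+s)\qquad\text{if }r,s\ge0,\ 2r+s\le H. \tag{8}$$

Equality holds at the point $P$ where $s=\sqrt2\,r$ and $2r+s=H$. At this point $r+s=H/\sqrt2$.

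## III. Construction of the worst perturbations

We first test (4) on trapezoidal waves, and then prove upper bounds that match them.

**Lemma 1.** *For all $H>0$, $M_\pm(H)\ge R_\pm(H)$. For $H\le2\sqrt2$, $M_+(H)\ge(3-2\sqrt2)H$.*

*Proof.* Take $r,s\ge0$ with $(k+1)r+ks=H$, and put $L=r+s$ and $w=\min\{1,L/2\}$. Define

$$u(t)=\min\{t,1,L-t\}\ \text{ on }[0,L],\qquad u(t+L)=-u(t).$$

Since $H=kL+r$, we have $u(t-H)=(-1)^ku(t-r)$. The integrand in (4) has period $L$, and its integral over a period is

$$(-1)^{k+1}\int_{r-w}^{r+w}u(t)dt=(-1)^{k+1}\Bigl[2w^2-\tfrac12(2w-r)_+^2-\tfrac12(2w-s)_+^2\Bigr].$$

The bracket equals $rs$ if $L\le2$, and it is always at least $\Phi_0(r,s)$. The choice $k=1$, $(r,s)=P$ proves the second assertion.

For the first, let $m=2k+1$. We may assume $R_m(H)\ge0$, so that $\rho=2-R_m(H)\in[\sqrt2,2]$. Take the point $(r,s)$ of the line nearest to $(\rho,\rho)$. By (6) its distance from $(\rho,\rho)$ is $\sqrt{2\rho^2-4}\le\rho$, so $r,s\ge0$. By (7), $\Phi_0(r,s)=R_m(H)L$. ∎

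**Lemma 2.** *Let $r,s\in[0,2]$.*

*(a) $\Phi(r,s)\le c(r+s)$ and $\Phi(r,s)\le0.4(2r+s)$.*

*(b) If $s\ge0.48$, then $\Phi(r,s)\le0.4(2r+s)+0.16s-0.24$.*

*(c) If $s\le H\le\sqrt2$, then $\Phi(r,s)\le R_1(H)(r+s)$.*

*(d) If $2r+s\le H$ and $2\sqrt2\le H\le3\sqrt2$, then $\Phi(r,s)\le R_3(H)(r+s)$.*

*Proof.* The first inequality follows from (7) with $\rho=\sqrt2$ when $r+s\ge2$, and from $rs\le(r+s)/2$ otherwise.

If $s\le0.8$, then $\Phi\le0.8r$. If $s\ge0.8$, then $\Phi-0.8r$ is largest at $r=1.2$, which gives

$$\Phi-0.4(2r+s)\le-\tfrac12(s-1.6)^2\le0.16s-0.24 .$$

These bounds prove the rest of (a), and (b).

For (c) and (d), let $\rho=2-R_m(H)$ with $m=1$ or $3$. Since $m\rho\ge m\sqrt2\ge H$, the distance from $(\rho,\rho)$ to the given half-plane equals the distance to its boundary. Hence (6) and (7) settle the case $r+s\ge2$.

If $r+s<2$, we move to the line $r+s=2$ within the half-plane without decreasing $rs/(r+s)$. In (c), we increase $r$. In (d), we move towards $P$, which maximises this concave function and has coordinate sum at least $2$. ∎

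Call a piecewise linear curve $\gamma=(X,Y)$ *admissible* if $|X|,|Y|,|\dot X|,|\dot Y|\le1$. Its signed area over an interval $J$ is

$$\mathcal A(J)=\tfrac12\int_J(Y\dot X-X\dot Y)dt .$$

A *delay curve* is $(u(t),u(t-H))$, where $u\in\mathcal U$ is piecewise linear and supported in some $[0,T]$. Its area over $[0,T+H]$ is the integral in (4). By Section II, upper bounds for $M_\pm$ need only be checked on delay curves.

Put $p=(X+Y)/2$ and $q=X-Y$. Admissibility means

$$|p|+|q|/2\le1,\qquad|\dot p|+|\dot q|/2\le1. \tag{9}$$

An *excursion* is an interval on which $q$ vanishes exactly at the two ends. A curve with both ends on the diagonal consists of excursions and of pieces with $q\equiv0$, which have zero area. The change $\gamma\to-\gamma$ preserves area, so we treat only excursions with $q\ge0$. For $J=[t_0,t_1]$ write $D(J)=p(t_0)-p(t_1)$.

**Lemma 3.** *Let $I$ be an excursion of an admissible curve, with length $L$ and $D=D(I)$. There are finitely many pairs $r_j,s_j\in[0,2]$, with $s_j\le s_1=\max_Iq$, such that*

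$$\mathcal A(I)\le\sum_j\Phi(r_j,s_j),\qquad\sum_j(2r_j+s_j)\le L+D,\qquad D\le r_1 .$$

*In particular, $\sum_j(r_j+s_j)\le L$. The same statement holds with $-\mathcal A(I),-D$ in place of $\mathcal A(I),D$.*

*Proof.* Let $\mathcal J_\eta$ be the family of components of $\{t\in I:q(t)>\eta\}$. Integration by parts gives

$$\mathcal A(I)=-\int_Iq\dot p\,dt=\int_0^2\sum_{J\in\mathcal J_\eta}D(J)\,d\eta. \tag{10}$$

Let $E_j$ be the set of levels that $p$ crosses downwards at least $j$ times. Let $E_j'$ be the set of $\eta>0$ for which $\mathcal J_\eta$ has at least $j$ members. Denote their measures by $r_j$ and $s_j$.

Fix $\eta$. For each $J\in\mathcal J_\eta$ with $D(J)>0$, the values of $p$ at the ends of $J$ bound an interval of length $D(J)$. By (9), all these intervals lie in $[-1+\eta/2,1-\eta/2]$. Almost every level covered by $j$ of them belongs to $E_j$. Therefore

$$\sum_{J\in\mathcal J_\eta}D(J)\le\sum_{j:\ \eta\in E_j'}\min\{r_j,2-\eta\}.$$

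The $j$-th term is nonincreasing in $\eta$, so its integral over $E_j'$ is at most $\Phi(r_j,s_j)$.

Next, $2\sum r_j=\int_I|\dot p|\,dt+D$ and $2\sum s_j=\int_I|\dot q|\,dt$, so (9) gives the second inequality. The third holds because, if $D>0$, every level between $p(t_1)$ and $p(t_0)$ is crossed downwards. The reflection $p\to-p$ gives the last assertion. ∎

By Lemmas 2(a) and 3, an admissible curve with both ends on the diagonal satisfies

$$|\mathcal A(J)|\le c|J|. \tag{11}$$

Hence $M_\pm\le c$. On a delay curve $|q|\le H$, so Lemma 2(c) also gives

$$M_-(H)\le R_1(H)\qquad\text{for }H\le\sqrt2. \tag{12}$$

The other sign needs a finer property of delay curves.

**Lemma 4.** *On a delay curve, suppose that $q\ge\eta\ge0$ on $J=[t_0,t_1]$, with $q=\eta$ at both ends. Then $2D(J)+q(t)\le H$ for every $t\in J$.*

*Proof.* Here $D=D(J)=u(t_0)-u(t_1)$. Let $\theta_0,\theta_1\in[0,H)$ be the remainders of $t-t_0$ and $t_1-t$ modulo $H$, and put $\theta=\theta_0+\theta_1$.

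Summing $q$ over the points $t_0+\theta,\,t_0+\theta+H,\dots,t_1$ of $J$ gives

$$\eta\le u(t_1)-u(t_0+\theta-H)\le-D+|H-\theta|. \tag{13}$$

Summing $q$ over the points of $J$ congruent to $t$ modulo $H$ gives

$$q(t)\le u(t_1-\theta_1)-u(t_0+\theta_0-H).$$

Compare these two values of $u$ first with $u(t_1)$ and $u(t_0-H)=u(t_0)-\eta$, and then with $u(t_1-H)\le u(t_1)$ and $u(t_0)$. This yields

$$q(t)\le-D+\eta+\min\{\theta,2H-\theta\}=-D+\eta+H-|H-\theta|.$$

Adding (13) proves the lemma. ∎

**Lemma 5.** *For all $H>0$, $M_+(H)\le(3-2\sqrt2)H$. For $2\sqrt2\le H\le3\sqrt2$, $M_+(H)\le R_3(H)$.*

*Proof.* It suffices to bound $\mathcal A(I)/L$ for an excursion $I$ of a delay curve, where $L=|I|$.

Put $M_0=(3-2\sqrt2)H$ and let $J\in\mathcal J_\eta$. If $D(J)>0$, Lemma 4 allows us to apply (8) with $r=D(J)$ and $s=\max_Jq$. Hence

$$D(J)\le M_0\Bigl(1+\int_J\frac{|\dot p|}{q}\,dt\Bigr),$$

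and this is trivial if $D(J)\le0$. Substitution in (10) gives

$$\mathcal A(I)\le M_0\int_I\bigl(|\dot q|/2+|\dot p|\bigr)dt\le M_0L .$$

Now let $2\sqrt2\le H\le3\sqrt2$, and use the pairs of Lemma 3. If $I=[t_0,t_1]$, then

$$D=u(t_0)-u(t_1-H)\le|L-H|.$$

For $L\le H$ it follows that $\sum(2r_j+s_j)\le H$, and Lemma 2(d) gives the result.

Let $L>H$. If $s_1\le0.48$, then $\mathcal A(I)\le0.48L$ by (10). Otherwise apply Lemma 2(b) to the first pair and Lemma 2(a) to the others. We have $s_1\le H-2D$ by Lemma 4, and $D\le L-H$. Therefore

$$\mathcal A(I)\le0.4(L+D)+0.16(H-2D)-0.24\le0.48L+0.08(H-3).$$

Thus $\mathcal A(I)/L$ is at most $0.48$ for $H\le3$, and at most $0.504$ for $3\le H\le3\sqrt2$. This suffices, because $R_3$ increases on $(0,3\sqrt2]$ and

$$R_3(2\sqrt2)=6\sqrt2-8>0.48,\qquad R_3(3)=11-\sqrt{110}>0.51 .$$

∎

For longer delays, successive turns of the curve must be compared with each other. We cut the curve at the coordinate axes.

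**Lemma 6.** *Let an admissible curve join one coordinate axis to the other in time $r$.*

*(a) If $1\le r\le2$, then $|\mathcal A|\le1-\frac12(2-r)^2$.*

*(b) If the curve lies in one open quadrant between its ends, then $|\mathcal A|\le0.4r+0.28$.*

*Proof.* We may assume $X(0)=Y(r)=0$. Extend $X$ oddly about $0$ and evenly about $r$. Extend $Y$ evenly about $0$ and oddly about $r$. Then $\gamma(t+2r)=-\gamma(t)$, so $q$ has a zero $t_*$. On $[t_*,t_*+2r]$ the extended curve has both ends on the diagonal and has area $2\mathcal A$.

(a) Put $a(\ell)=\frac12\Phi(\ell,\ell)=\int_0^\ell\min\{\xi,2-\xi\}d\xi$. Apply Lemma 3 to every excursion, and use $\Phi(r_j,s_j)\le2a(\ell_j)$ with $\ell_j=(r_j+s_j)/2$. This gives $|\mathcal A|\le\sum a(\ell_j)$ with $\sum\ell_j\le r$.

Among subintervals of $[0,2]$ of a given length, the integral of $\min\{\xi,2-\xi\}$ is least on the one starting at $0$. So $a$ is superadditive on $[0,2]$, and $|\mathcal A|\le a(r)=1-\frac12(2-r)^2$.

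(b) In $[t_*,t_*+2r]$ the set $\{XY<0\}$ is a single interval, so it lies in one excursion. If that excursion has length $L$, Lemmas 2(a) and 3 bound the modulus of its area by

$$0.4L+\Phi(r_1,s_1)-0.4(r_1+s_1)\le0.4L+0.56 .$$

The last step is (7) with $\rho=1.6$, or $\Phi\le(r_1+s_1)/2$ if $r_1+s_1\le2$.

Every other excursion lies in $[0,1]^2$ or $[-1,0]^2$. Applying (11) to $2\gamma(t/2)\mp(1,1)$ bounds the modulus of its area by $c/2<0.4$ times its length. Hence $2|\mathcal A|\le0.8r+0.56$. ∎

**Lemma 7.** *For all $H>0$,*

$$M_\pm(H)\le\max\Bigl\{R_\pm(H),\ c-\frac1{30(H+3)}\Bigr\}.$$

*Proof.* Fix the sign, and write the right-hand side as $M=c-\lambda=2-\rho$. Then

$$0\le\lambda\le\frac1{30(H+3)},\qquad 0\le\omega:=\rho^2-2\le2.84\lambda .$$

For a delay curve, define the *deficit* of an interval by $\Lambda(J)=M|J|\mp\mathcal A(J)$. We show that the total deficit is at least $-1$.

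*Step 1: good arcs.* If the curve is on the axes at both ends of $J$, then

$$\mathcal A(J)=\int_JY\dot X\,dt=-\int_JX\dot Y\,dt,\qquad|\mathcal A(J)|\le|J|^2/2. \tag{14}$$

An *arc* is a component of $\{XY\ne0\}$. Call an arc of length $r$ *good* if $\pm\mathcal A>0.54r$. By (14), a good arc has $r>1.08$.

For an arc $(t',t'')$ in the first quadrant, (14) bounds $\mathcal A$ by both $\int(\dot X)_+$ and $\int(-\dot Y)_+$. Thus

$$2\mathcal A\le r+X(t'')-X(t'),\qquad2\mathcal A\le r+Y(t')-Y(t'').$$

By symmetry, every good arc joins one half-axis to the next, clockwise for the sign $+$ and counterclockwise for the sign $-$. Both its ends are farther than $0.08r>0.085$ from the origin. Lemma 6(b) gives $r<2$, and then Lemma 6(a) gives $r<1/0.54<1.86$.

*Step 2: gaps.* The intervals complementary to the good arcs are *gaps*. A gap of length $g$ has deficit at least $(M-0.54)g\ge0$. Call it *long* if $g>0.085$. Using this bound for $g\ge1$ and (14) for $g\le1$, we obtain

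$$\Lambda(\text{long gap})\ge0.045-\lambda. \tag{15}$$

A *run* is a maximal sequence of consecutive good arcs with no long gap between them. Let $t_0$ be the start of a run, and let $t_1<\dots<t_N$ be the ends of its good arcs.

During a gap inside the run, the coordinate that is nonzero at its start cannot vanish. Hence the points $\gamma(t_j)$ visit the four half-axes cyclically. Each *step* $[t_{j-1},t_j]$ has length $r_j\in(1.08,2)$, so Lemma 6(a) gives

$$\Lambda([t_0,t_N])\ge\tfrac12\sum_{j=1}^N\bigl[(r_j-\rho)^2-\omega\bigr]. \tag{16}$$

*Step 3: one delay contains a fixed number of steps.* Call a zero $t$ of a function *leading* if the function has no zero in $[t-1,t)$. In $(t_0,t_N]$, the leading zeros of $X$ are exactly those $t_j$ at which $X$ vanishes. The same holds for $Y$.

Since $Y(t+H)=X(t)$, the shift by $H$ maps the leading zeros of $X$ onto those of $Y$. It also preserves the sign that precedes each zero.

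Call $[t_i,t_i+H]$ a *window* if $i\ge1$, $X(t_i)=0$ and $t_i+H\le t_N$. Then $t_i+H=t_{i+m}$ for an odd $m=2k+1$. Consecutive leading zeros are mapped to consecutive ones, so $m$ is the same for all windows of the run.

To find $m$ modulo $4$, assume by symmetry that $X<0$ just before $t_i$. Then $Y<0$ just before $t_{i+m}$.

- For clockwise motion, the window goes from the positive $Y$ half-axis to the negative $X$ half-axis, so $m\equiv3$.
- For counterclockwise motion, it goes from the negative $Y$ half-axis to the positive $X$ half-axis, so $m\equiv1$.

In both cases $M\ge R_m(H)$.

*Step 4: summation.* Give weight $w_j=1/(k+1)$ to each step that starts at a zero of $X$, and weight $1/k$ to each other step. If $k=0$, the other steps occur in no window and need no weight. The Cauchy–Schwarz inequality and (6) give, for every window,

$$\sum_{j=i+1}^{i+m}w_j(r_j-\rho)^2\ge\frac{(H-m\rho)^2}{(k+1)^2+k^2}\ge2\omega .$$

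Step $j$ belongs to at most $1/w_j$ windows. If the run has $W$ windows, it follows that $\sum_j(r_j-\rho)^2\ge2\omega W$. This is also true when $W=0$.

At most $H/1.08+1$ of the points $t_1,\dots,t_N$ exceed $t_N-H$. Every second one of the others starts a window. Hence $N-2W\le H/1.08+2$, and (16) yields

$$\Lambda([t_0,t_N])\ge-1.42\lambda\Bigl(\frac H{1.08}+2\Bigr)\ge\lambda-1.32\lambda(H+3)\ge\lambda-0.044 .$$

Every run except the last is followed by a long gap, and by (15) the two together have positive deficit. The total deficit is therefore at least $-0.044$. ∎

**Theorem 2.** *The extreme mean values (4) have the following properties.*

*(a) For all $H>0$, $R_\pm(H)\le M_\pm(H)\le2-\sqrt2$. The upper bound is attained by $M_+$ exactly at $H=(4k+3)\sqrt2$, and by $M_-$ exactly at $H=(4k+1)\sqrt2$, where $k=0,1,\dots$*

*(b) Up to the first of these resonances,*

$$M_-(H)=2+H-\sqrt{2H^2+4},\qquad 0<H\le\sqrt2,$$

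$$M_+(H)=\begin{cases}(3-2\sqrt2)H,&0<H\le2\sqrt2,\\ 2+3H-\sqrt{10H^2+20},&2\sqrt2\le H\le3\sqrt2.\end{cases}$$

*(c) $M_\pm(H)=R_\pm(H)$ whenever $c-R_\pm(H)\le1/(30(H+3))$. This includes a neighbourhood of each resonance of the corresponding sign, and all $H\ge200$.*

*(d) For $H>3$, $c-M_\pm(H)\le c-R_\pm(H)\le6/(H(H-3))$.*

*Proof.* Part (a) and the first assertion of (c) follow from (5) and Lemmas 1 and 7. Part (b) follows from (12) and Lemmas 1 and 5.

For (d), choose $m$ in the required residue class with $|H-m\sqrt2|\le2\sqrt2$. Then $m\ge(H-3)/\sqrt2$, and (5) gives $c-R_m(H)\le4/(mH)$. The bound in (d) is less than $1/(30(H+3))$ for $H\ge200$, which completes (c). ∎

## IV. Margins

### A. Estimates for the solutions

Associate with (3) the delay free system

$$\frac{dz}{d\tau}=F(z)+\hat bl\,\kappa(\tau)G(z),\qquad-M_-(H)\le\kappa(\tau)\le M_+(H), \tag{17}$$

where $\kappa$ is measurable.

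The time change $t\to\hat bt/l$ replaces $f,Q,h,\mathcal B(\hat b,l)$ by $(l/\hat b)f,\ lQ,\ H,\ \mathcal B(1,1)$. It multiplies the right-hand side of (17) by $l/\hat b$. In Lemma 8 and in the proofs below we may therefore take $\hat b=l=1$ and write $b=\dot u$ with $u\in\mathcal U$.

**Lemma 8.** *Let $\varepsilon_j\to0$, and let $x_j$ solve (3) with $b_j=\dot u_j\in\mathcal B(1,1)$ and $\|\varphi_j\|_h\le\varepsilon_j$. For $t=\varepsilon_j^{1-\mu}\tau$ put*

$$z_j(\tau)=x_j(t)/\varepsilon_j,\qquad\kappa_j(\tau)=\dot u_j(t)u_j(t-h).$$

*Suppose that $z_j(0)\to z_0$ and that $\kappa_j\to\kappa$ in the weak-star topology of $L^\infty(0,T)$. Then $\kappa$ satisfies the bounds in (17) almost everywhere. If the solution $z$ of (17) with $z(0)=z_0$ exists on $[0,T]$, then so does $z_j$ for large $j$, and $z_j\to z$ uniformly there.*

*Proof.* By (4), the mean of $\kappa$ over every subinterval lies in $[-M_-,M_+]$. This proves the first assertion.

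Drop the index, and put $y=x/\varepsilon$ and $\delta=\varepsilon^{\sigma-1}$, so that $\tau=\delta^2t$. Let a subscript $h$ denote a delayed value. Then

$$\dot y=\delta^2f(y,y_h)+\delta\dot u\,Q(y,y_h).$$

We work with $t\le T/\delta^2$, up to the first time at which $\|y\|=\max\|z\|+2$. In this range $\dot y=O(\delta)$. For $t\ge2h$, both $y(t-h)$ and $y(t-2h)$ equal $y(t)+O(\delta)$. Hence

$$\frac d{dt}\bigl[y-\delta uQ(y,y_h)\bigr]=\delta^2\bigl[F(y)-u\dot u\,G_0(y)-u\dot u_h\,G(y)+o(1)\bigr],$$

where $G_0(y)=\partial_1Q(y,y)Q(y,y)$ and the error is uniform.

Write $u\dot u=(u^2/2)'$ and $-u\dot u_h=\dot uu_h-(uu_h)'$. The fields $G_0$ and $G$ are locally Lipschitz, and $\dot y=O(\delta)$. Integration by parts thus shows that the two exact derivatives contribute $O(\delta)$ in total. So does the interval $[0,2h]$. Consequently

$$z_j(\tau)=z_0+\int_0^\tau\bigl[F(z_j)+\kappa_jG(z_j)\bigr]ds+o(1).$$

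The functions $\int_0^\tau(\kappa_j-\kappa)G(z)ds$ are equicontinuous and tend to zero pointwise, hence uniformly. Gronwall's inequality now gives $z_j-z\to0$. In particular, the stopping level is not reached for large $j$. ∎

**Theorem 3.** *Under the assumptions of Section II, system (3) is robustly stable if and only if the trivial solution of (17) is asymptotically stable uniformly with respect to $\kappa$.*

*Proof. Sufficiency.* By homogeneity, there are $C,T>0$ such that every solution of (17) with $\|z(0)\|\le1$ satisfies $\sup\|z\|\le C$ and $\|z(T)\|\le1/4$.

We claim that for all small $\varepsilon$, all $b$ and all $\|\varphi\|_h\le\varepsilon$,

$$\|x(t)\|\le(C+1)\varepsilon\ \text{ on }[0,t_1],\qquad\|x_{t_1}\|_h\le\varepsilon/2,\qquad t_1=T\varepsilon^{1-\mu}.$$

Indeed, a sequence of counterexamples with $\varepsilon_j\to0$ would have a subsequence satisfying the hypotheses of Lemma 8 and contradicting its conclusion.

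The class $\mathcal B$ is invariant under forward shifts, so the claim can be iterated. Put $\hat c_2=(2^{\mu-1}-1)/T$ and define $t_i$ by $1+\hat c_2\varepsilon^{\mu-1}t_i=2^{i(\mu-1)}$. Then $\|x(t)\|\le(C+1)2^{-i}\varepsilon$ on $[t_i,t_{i+1}]$. With $\varepsilon=\|\varphi\|_h$, this gives (2) with $\hat c_1=2(C+1)$.

*Necessity.* We first show that every $\kappa$ allowed in (17) is a limit of the kind in Lemma 8.

Suppose that $\kappa$ is a step function with values $-M_-$ and $M_+$. On each corresponding long $t$-interval take a nearly extremal function for (4). Cut these functions off, concatenate them and mollify. Every weak-star limit of the resulting $\kappa_j$ lies in $[-M_-,M_+]$ and has the prescribed extreme mean on each step. It therefore equals $\kappa$. Such step functions are weak-star dense among the allowed $\kappa$, so a diagonal argument gives the general case.

Now take $\|z_0\|=1$ and $\varphi_j\equiv\varepsilon_jz_0$. Lemma 8 and (2) give

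$$\|z(\tau)\|\le\hat c_1(1+\hat c_2\tau)^{-1/(\mu-1)}$$

on every compact interval of existence, and hence for all $\tau\ge0$. The bound does not depend on $\kappa$, and homogeneity extends it, after rescaling, to all initial values. ∎

**Corollary 1** (delay-independent margin). *Let $\dot z=F(z)$ be asymptotically stable. Let $K$ be the supremum of the numbers $k\ge0$ for which $\dot z=F(z)+\kappa(t)G(z)$ is asymptotically stable uniformly over measurable $\kappa$ with $|\kappa|\le k$.*

- *If $(2-\sqrt2)\hat bl<K$, then (3) is robustly stable for every $h>0$.*
- *If $(2-\sqrt2)\hat bl>K$, then robust stability fails for every sufficiently large $h$.*

*Proof.* Apply Theorem 3, using $M_\pm\le c$ and $M_\pm(H)\to c$ as $H\to\infty$. ∎

### B. Margins for the delay

For scalar equations the criterion becomes explicit, and beyond the margin there is actual instability.

**Theorem 4.** *Let $n=1$, and let $F$ and $G$ be odd, with $F(1)=-\alpha<0$ and $G(1)=g\ne0$. Put $\nu=\alpha/(|g|\hat bl)$ and $\rho=2-\nu$. Let $M=M_+$ if $g>0$, and $M=M_-$ if $g<0$.*

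*(a) Equation (3) is robustly stable if and only if $M(H)<\nu$.*

*(b) If $M(H)>\nu$, then some smooth periodic $b\in\mathcal B(\hat b,l)$ with zero mean makes the trivial solution unstable.*

*(c) If $\nu>2-\sqrt2$, robust stability holds for all delays. Otherwise it holds for $H<H^*$ and fails at $H=H^*$, where*

$$H^*=\begin{cases}\rho-\sqrt{2(\rho^2-2)},&g<0,\\ (3+2\sqrt2)\nu,&g>0,\ \ \nu\le6\sqrt2-8,\\ 3\rho-\sqrt{10(\rho^2-2)},&g>0,\ \ 6\sqrt2-8\le\nu\le2-\sqrt2.\end{cases}$$

*Proof.* System (17) reads $z'=(-\alpha+g\kappa)|z|^{\mu-1}z$, so (a) follows from Theorem 3. Part (c) follows from Theorem 2(a) and from inverting the increasing functions in Theorem 2(b).

For (b), cut off a nearly extremal function on a long interval, extend it periodically and mollify. This gives a smooth periodic $u\in\mathcal U$ for which the mean $\bar\kappa$ of $\dot uu_h$ satisfies $-\alpha+g\bar\kappa>0$. Take $b=\dot u$.

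For any sequence of time shifts of $u$, the functions $\kappa_j$ of Lemma 8 converge to $\bar\kappa$ in the weak-star topology. The limit solution with $z(0)=1$ increases to $3$ in finite time. Hence there is $\varepsilon_0>0$ with the following property: if $0<x(t_0)=\|x_{t_0}\|_h=\varepsilon\le\varepsilon_0$ at any time $t_0$, then $x$ reaches $2\varepsilon$ and stays positive until then.

At the first such time the same equalities hold with $2\varepsilon$ in place of $\varepsilon$. Thus solutions with arbitrarily small positive constant initial functions exceed $\varepsilon_0$. ∎

**Remark 1.** Let $g>0$ and fix any $h>0$. Choose $l=\hat bh/(3\sqrt2)$, so that $M_+(H)=c$, and take $\hat b$ so large that $\nu<c$. Part (b) then shows that the inequality $\sigma>(\mu+1)/2$ in Theorem 1 cannot be made non-strict for any positive delay, even for scalar periodic equations.

## V. Example

Consider

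$$\dot x(t)=-\alpha x^3(t)+b(t)x^2(t-h),\qquad b\in\mathcal B(1,1).$$

Here $\mu=3$, $\sigma=2$, $G(z)=2z^3$, $H=h$ and $\nu=\alpha/2$. Theorem 4 gives the following margins.

| $\alpha$ | First delay at which robust stability fails |
|---|---|
| $1/2$ | $(3+2\sqrt2)/4\approx1.457$ |
| $1$ | $(9-\sqrt{10})/2\approx2.919$ |
| $4-2\sqrt2\approx1.17157$ | $3\sqrt2\approx4.243$ |
| $>4-2\sqrt2$ | none |

For $\alpha=4-2\sqrt2$, the equation is robustly stable for every delay except $3\sqrt2,\,7\sqrt2,\,11\sqrt2,\dots$

The whole stability chart is also explicit when $0<c-\nu\le10^{-4}$. In this case $M_+(h)\ge\nu$ is equivalent to $R_+(h)\ge\nu$. This follows from Lemmas 1 and 7 for $h\le200$, and from Theorem 2(c) for $h\ge200$. By (6), robust stability fails exactly on the union of the intervals

$$|h-m\rho|\le\sqrt{(m^2+1)(\rho^2-2)},\qquad m=3,7,11,\dots,\qquad\rho=2-\alpha/2 .$$

At every interior point of these intervals, some periodic coefficient causes instability.

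For instance, let $\alpha=1.1714$. The intervals with indices $m$ and $m+4$ are disjoint exactly when $m\le175$. The robustly stable delays therefore form 45 intervals. The first two are approximately $(0,4.19)$ and $(4.29,9.79)$, and the last ends near $h=250.4$.

A sinusoid $u\in\mathcal U$ gives a mean value of at most $1/2$ in (4). Testing the averaged equation with harmonic coefficients alone would thus suggest the delay-independent threshold $\alpha=1$, whereas the true threshold is $4-2\sqrt2$.

## VI. Concluding remarks

At the critical order, and for one scalar coefficient, the estimate of [4] holds uniformly exactly when system (17) is uniformly asymptotically stable. Delay-independent robustness is governed by the product $\hat bl$, with the best possible constant $2-\sqrt2$.

Three questions are left open. For the values of $H<200$ not covered by Theorem 2(b) or (c), we have only two-sided bounds for $M_\pm(H)$. On the boundary $M(H)=\nu$ the uniform estimate (2) fails, but asymptotic stability with slower decay is not decided. Exact margins for matrices $B(t)$ with several independent entries would require the joint range of several mean values of the type (4).
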